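# On Three-tone Universal Inputs for Inertial Localization with Algebraic Aiding Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusing an inertial measurement unit (IMU) with an aiding sensor, such as an ultrawideband (UWB) radio, requires the IMU biases and the spatial and temporal offsets between the two devices. Rank tests based on Lie derivatives show that some motion reveals such quantities locally. They do not say which motion does so, or whether the solution is unique.

We give an explicit answer for the noise-free model with constant biases. Take any piecewise smooth IMU signal, and add one sinusoid to each of two gyroscope axes and to one accelerometer axis. For almost every choice of the three frequencies, and for all nonzero amplitudes, the resulting input works for every algebraic aiding sensor that responds to position or velocity. From every state and on every time window, the output determines both biases and the temporal offset globally. Any remaining ambiguity is a symmetry of the sensor model itself. For UWB ranging under such an input, one known anchor determines the whole state up to rotation about the vertical through it. Two known anchors that are not on a common vertical determine it uniquely.

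## 1 Introduction

In UWB-aided inertial localization, a vehicle integrates its IMU readings and corrects the result with ranges to fixed anchors. The radio is displaced from the IMU and runs on another clock. Both offsets have to be estimated together with the pose, the velocity and the IMU biases, and success depends on how the vehicle moves.

Goudar [1] and Goudar and Schoellig [2] study this problem. They obtain local weak observability with three non-collinear anchors, the radio outside their plane, and all six IMU axes excited. The temporal offset is treated by a separate local argument.

In such a rank test, calling an axis *excited* permits the use of its vector field in the observability matrix. It is not yet a condition on a signal. For example, hold the radio at a fixed point and turn the vehicle freely about it. All six IMU channels vary. Yet rotating the whole motion about the vertical through the radio changes neither the IMU readings nor the range to any anchor.

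This report gives a condition on the signal that guarantees recovery. Three sinusoids, of any nonzero amplitudes and almost any frequencies, are added to an arbitrary piecewise smooth nominal input. For the noise-free model with constant biases we prove the following.

1. For every algebraic sensor that responds to position or velocity, two states with the same output have the same biases and temporal offset. They differ only by a symmetry of the sensor (Theorem 1).
2. The first-order statement also holds, provided the sensor's derivatives with respect to its parameters are algebraic. The observability Gramian along this one trajectory has only those null directions that every input has (Theorem 2).
3. For UWB ranging, the state and both offsets are jointly and globally determined by two known anchors that are not on a common vertical (Theorem 3).

The admissible frequencies depend only on the nominal input. They do not depend on the state, the sensor, or the number of unknown sensor parameters. The three axes can be the roll rate, pitch rate and thrust of a quadrotor.

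## 2 System Modelling

We use the gravity-aligned world frame and the IMU frame of [1], and omit frame indices.

### 2.1 System parameterization

The position, velocity and orientation of the IMU form the navigation state
$$X=(p,v,R)\in\mathcal M=\mathbb R^3\times\mathbb R^3\times SO(3).$$
The full state is
$$x=(X(0),\,b_a,\,b_\omega,\,\theta,\,t_d).$$
Here $b_a$ and $b_\omega$ are constant biases, $\theta$ collects the unknown parameters of the aiding sensor, and $t_d\in\mathbb R$ is the temporal offset. In [1], $\theta$ is the position $\ell$ of the radio in the IMU frame, and $x$ has 19 degrees of freedom.

### 2.2 Gyroscope and accelerometer model

The input is $u=(a_m,\omega_m)$. The true specific force and angular rate are $a=a_m-b_a$ and $\omega=\omega_m-b_\omega$.

Fix a nominal input $u^0=(a^0,\omega^0)$ on $\mathbb R$. We assume that it is *piecewise smooth*, meaning locally bounded and $C^\infty$ outside a locally finite set. A *three-tone input* is
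$$
\begin{aligned}
\omega_m(t)&=\omega^0(t)+w_1\cos(\nu_1t+\alpha_1)+w_2\cos(\nu_2t+\alpha_2),\\
a_m(t)&=a^0(t)+w_3\cos(\nu_3t+\alpha_3),
\end{aligned}\tag{1}
$$
with $w_j\in\mathbb R^3$ and arbitrary phases $\alpha_j$.

Some frequencies must be excluded, since the nominal input could cancel a tone. For $\tau\in\mathbb R$, let $\Lambda_\tau$ be the set of real $\mu$ with the following property: on some interval where $u^0(t)$ and $u^0(t+\tau)$ are smooth, $e^{i\mu t}$ is a complex rational function of $t$, these two signals, and finitely many of their derivatives. Note that $0\in\Lambda_\tau$. Put
$$N_\tau=\{n\in\mathbb Z^2:\ n_1\nu_1+n_2\nu_2\in\Lambda_\tau\}.$$
We call $\nu=(\nu_1,\nu_2,\nu_3)$ *nonresonant* if:

- **(N1)** $n\cdot\nu\notin\Lambda_0$ for every nonzero $n\in\mathbb Z^3$; and
- **(N2)** every $N_\tau$ lies on a line through the origin, and lies on the $j$th coordinate axis whenever $\nu_j\tau\in\pi\mathbb Z$, for $j=1,2$.

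Lemma 1 shows that, for every $u^0$, almost every $\nu$ is nonresonant. If $u^0$ is constant or a polynomial spline, it suffices that the frequencies be linearly independent over $\mathbb Q$. An example is $(1,\sqrt2,\sqrt3)$.

### 2.3 Motion model

With $t$ denoting IMU time and $g\neq0$ the known gravity vector,
$$\dot p=v,\qquad \dot v=Ra-g,\qquad \dot R=R[\omega]_\times. \tag{2}$$
For $Q\in SO(3)$ and $c_0,c_1\in\mathbb R^3$, define the *frame change*
$$\Phi_t(p,v,R)=\big(Q(p+\tfrac12gt^2)-\tfrac12gt^2+c_0+c_1t,\ \ Q(v+gt)-gt+c_1,\ \ QR\big). \tag{3}$$
For every input it maps solutions of (2) to solutions. Any two solutions with the same $a$ and $\omega$ are related in this way. The infinitesimal frame changes are the vector fields
$$\xi_t=\big(c\times(p+\tfrac12gt^2)+c_0+c_1t,\ \ c\times(v+gt)+c_1,\ \ [c]_\times R\big). \tag{4}$$
We write $\xi_th$ for the derivative of a function $h$ along $\xi_t$, and $L_wh$ for its derivative along $(0,0,R[w]_\times)$.

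In the Galilean matrix form (see, for example, [8]), equation (2) is linear:
$$\dot{\mathsf X}=\mathsf X\begin{pmatrix}[\omega]_\times&a&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
\mathsf X=\begin{pmatrix}R&v+gt&p+\frac12gt^2\\0&1&t\\0&0&1\end{pmatrix}. \tag{5}$$
A frame change multiplies $\mathsf X$ on the left by a constant matrix.

### 2.4 Observation model

The sensor reports
$$y(s)=h_\theta\big(X(s+t_d)\big),\qquad s\in\mathcal T, \tag{6}$$
where the window $\mathcal T$ is a compact interval of any positive length. The map $h_\theta$ is defined on a connected open set $U_\theta\subset\mathcal M$ that contains the observed part of the trajectory.

An analytic function $f$ on a connected open set is *algebraic* if $P(Y,f(Y))=0$ for some nonzero polynomial $P(Y,\zeta)$ in $\zeta$ whose coefficients are polynomial functions of $Y$. Sums, products and derivatives along polynomial vector fields preserve this property.

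A sensor is algebraic if every component of every $h_\theta$ is algebraic. Examples are ranges, range differences, bearings, pinhole projections, position fixes, altitude, and combinations of these. The UWB sensor with anchors $A_i$ is
$$h_i(X)=\|q_i\|,\qquad q_i=p+R\ell-A_i. \tag{7}$$

## 3 Observability and Identifiability Analysis

The rank condition of Hermann and Krener [3] and the delay criterion of Anguelova and Wennberg [4], on which [1] relies, are properties of a system with free inputs. Sussmann [5] proved that generic inputs of an analytic system are *universal*: they separate all states that any input separates. Sontag and Wang [6] showed that one smooth input can serve all analytic systems. These theorems do not decide whether a given finite sum of sinusoids is universal, and they do not include an unknown delay.

For inertial navigation, Yang et al. [7] and Kelly, Kyaw and Giamou [8] describe motions on which spatial or temporal calibration fails. Tang et al. [9] give global sufficient conditions under synchronized GPS aiding. Sifour, Berkane and Tayebi [10] give an excitation condition for a single range, in a model without biases or offsets. That one fixed anchor leaves yaw free and a second removes this freedom also appears in the observability study [11]. Our contribution is an explicit family of inputs for which recovery is global, includes the temporal offset, and holds for all sensors of the stated class at once.

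The proof shows that the three tones prevent any accidental algebraic relation along a trajectory. The tools come from differential Galois theory. The use of Goursat's lemma for algebraic independence follows Kolchin [12]. The reduction used for integrals in Lemma 5 is of the kind developed by Bertrand [13]. All lemmas are in Appendix A.

### 3.1 Differential fields and Galois groups

Each proof involves finitely many functions of time. By Lemma 2, after passing to a subinterval they lie in one differential field $\mathcal U$ whose constants are $\mathbb C$. All fields below are subfields of $\mathcal U$ that contain $\mathbb C$. Dot products of complex vectors are bilinear.

Let $F_\tau$ be the differential field generated by $t$, $u^0(t)$ and $u^0(t+\tau)$, and put
$$z_j=e^{i(\nu_jt+\alpha_j)}.$$

Suppose $L$ is generated over a differential field $E$ by a fundamental matrix of a linear system with coefficients in $E$. Its *Galois group* consists of the automorphisms of $L$ that fix $E$ and commute with $d/dt$. We use three standard facts.

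- **(G1)** The group acts on the fundamental matrix by constant matrices and is a linear algebraic group. Its dimension is the transcendence degree of $L$ over $E$, and its fixed field is $E$ [14, Ch. 1].
- **(G2)** If a second linear system over $E$ has a fundamental matrix in $L$, restriction is a surjective morphism of algebraic groups onto the Galois group of that system [14, Ch. 1].
- **(G3)** If primitives of elements of $E$ are algebraically dependent over $E$, then a nontrivial $\mathbb C$-linear combination of them lies in $E$. This is the Kolchin–Ostrowski theorem [12].

When $\omega\in E^3$, the Galois group of $E(R)$ acts by $R\mapsto SR$ with $S\in SO_3(\mathbb C)$. We call $R$ *full over $E$* if every such $S$ occurs. The facts above imply:

- **(G4)** Fullness persists when we adjoin to $E$ an algebraic element, a primitive of an element of $E$, or one of the $z_j$.

In the first case the transcendence degree is unchanged. In the other two, the new field $E_1$ has an abelian Galois group over $E$. Commutators in the group of $E_1(R)$ over $E$ therefore fix $E_1$. Their restrictions to $E(R)$ generate $SO_3(\mathbb C)$, since that group is simple and nonabelian.

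### 3.2 Global identifiability of the temporal offset and the state

**Theorem 1.** *Consider the system (2), (6) with the input (1), where $u^0$ is piecewise smooth. Suppose that:*

- **(T1)** *$w_1\times w_2\ne0$ and $w_3\neq0$;*
- **(T2)** *$\nu$ is nonresonant; and*
- **(T3)** *the sensor is algebraic, and $(\partial_ph_\theta,\partial_vh_\theta)\not\equiv0$ for each $\theta$.*

*If two states $x,x'$ give the same output on $\mathcal T$, then*
$$t_d'=t_d,\qquad b_\omega'=b_\omega,\qquad b_a'=b_a .$$
*Moreover, $X'(t)=\Phi_t(X(t))$ for a frame change that satisfies*
$$h_{\theta'}(\Phi_t(Y))=h_\theta(Y) \tag{8}$$
*for all $(t,Y)$ in a neighbourhood of the observed part of the graph of $X$.*

Identity (8) does not involve the input. Hence $x$ and $x'$ give equal outputs under every input that keeps the observed trajectory in this neighbourhood. For rational sensors, (8) extends to all points where both sides are defined, so no input at all separates the two states.

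*Proof.* Put $\tau=t_d'-t_d$ and $\tilde X(t)=X'(t+\tau)$. On an interval we have
$$h_\theta(X(t))=h_{\theta'}(\tilde X(t)).$$

**Step I: temporal offset and gyroscope bias.** Suppose that $(t_d,b_\omega)\neq(t_d',b_\omega')$. By Lemma 4, $R$ is full over $F_\tau(z_1,z_2,\tilde R)$.

Choose a nonconstant component $h$ of $h_\theta$, and put $\hat y(t)=h(X(t))$. This function is also a component of $h_{\theta'}(\tilde X)$. By Lemma 5, applied to $x'$, no nonzero polynomial function vanishes along $\tilde X$. Hence $\hat y$ is algebraic over $\mathbb C(\tilde X)$. Repeated use of (G4) shows that $R$ is full over
$$E=F_\tau(z_1,z_2,z_3,\tilde R,\tilde v,\tilde p,\hat y).$$

Let $G$ be the Galois group of (5) over $E$. It acts on $X$ by frame changes with complex $Q,c_0,c_1$. By (G2) it maps onto $SO_3(\mathbb C)$. Thus, for every $c\in\mathbb C^3$, its Lie algebra contains a field (4) with that $c$.

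Let $P$ have minimal degree in $\zeta$ subject to $P(Y,h(Y))=0$. The group $G$ fixes $\hat y$, so $P(\sigma X,\hat y)=0$ for all $\sigma\in G$. Differentiating at the identity of $G$ gives $(\xi_tP)(X,\hat y)=0$, where $\xi_t$ acts on the first argument. Differentiating $P(Y,h(Y))=0$ gives $\xi_tP=-\partial_\zeta P\cdot\xi_th$. Therefore
$$\partial_\zeta P(Y,h(Y))\;\xi_th(Y)$$
vanishes along the trajectory. By Lemma 6 it vanishes identically.

The first factor is not identically zero, by minimality. So $\xi_th\equiv0$ for every field in the Lie algebra. Lemma 7 then makes $h$ constant, a contradiction. Hence $\tau=0$ and $b_\omega'=b_\omega$.

**Step II: accelerometer bias.** Put $\beta=b_a-b_a'$ and choose $B$ with $\ddot B=R\beta$. The curve $(p+B,v+\dot B,R)$ solves (2) with the biases of $x'$. Hence
$$X'=\Phi_t(p+B,v+\dot B,R)$$
for some frame change.

If $\beta\ne0$, Lemma 6 gives
$$h_\theta(p,v,R)=h_{\theta'}\big(\Phi_t(p+B_0,v+B_1,R)\big)$$
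on an open set of independent variables $(t,p,v,R,B_0,B_1)$. Replacing $(p,v,B_0,B_1)$ by $(p+e_0,v+e_1,B_0-e_0,B_1-e_1)$ leaves the right side unchanged. So $\partial_ph_\theta$ and $\partial_vh_\theta$ vanish on an open set, and hence on $U_\theta$. This contradicts (T3), so $\beta=0$.

**Step III: the remaining ambiguity.** The two trajectories now have the same $a$ and $\omega$, so $X'=\Phi_t(X)$ for a frame change. Identity (8) holds along the observed trajectory. Lemma 6 extends it to a connected neighbourhood. ∎

### 3.3 Observability along the trajectory

Here $\theta$ is finite-dimensional. We add the condition:

- **(T4)** $h_\theta(Y)$ is jointly $C^1$ in $(\theta,Y)$, and $\partial_\theta h_\theta$ is algebraic in $Y$.

Write $\delta R=[\phi]_\times R$. A variation $\delta x$ of the state evolves by
$$\dot\phi=-R\,\delta b_\omega,\qquad \delta\dot v=\phi\times Ra-R\,\delta b_a,\qquad \delta\dot p=\delta v. \tag{9}$$
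Put $h=h_\theta$ and $k=\partial_\theta h_\theta\,\delta\theta$. At $t=s+t_d$, the output variation is
$$\delta y=dh(X)\,[\delta X+\delta t_d\,\dot X]+k(X). \tag{10}$$
The *observability Gramian* is the quadratic form $\delta x\mapsto\int_{\mathcal T}\|\delta y\|^2ds$.

**Theorem 2.** *Assume (T1)–(T4). At every state and on every window, a null direction of the Gramian for the input (1) has $\delta b_a=\delta b_\omega=0$. It is also a null direction for every other input and window on which the output is defined.*

For a known temporal offset, the directions invisible to all inputs are those found by the Lie derivative test. Theorem 2 thus says that the rank computed by that test is attained along every such three-tone trajectory.

*Proof.* Suppose that (10) vanishes. Let $K=F_0(z_1,z_2,z_3)$. Form $E$ from $K(X)$ by adjoining the values along $X$ of $k$ and of the first derivatives of $h$. By Lemma 5, this is an algebraic extension of $K(X)$, and hence a differential field.

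**Step I: gyroscope bias.** The homogeneous solutions of (9) are the fields (4) evaluated along $X$, and they lie in $E$. Adding a constant coordinate makes (9) a linear system over $E$. Its Galois group acts by
$$\delta X\mapsto\delta X+\xi_t(X).$$

If $\delta b_\omega\ne0$, Lemma 5 with $\dot B=\phi$ shows that the components of $\phi$ are algebraically independent over $E$. By (G1) and (G2), every $c\in\mathbb C^3$ then occurs in this action. Apply such an automorphism to (10) and subtract (10). This gives $\xi_th=0$ along the trajectory. Lemmas 6 and 7 make $h$ constant, contrary to (T3). Hence $\delta b_\omega=0$.

**Step II: accelerometer bias.** Now $\delta X=\xi_t(X)+(B,\dot B,0)$ for some field (4), where $\ddot B=-R\,\delta b_a$. If $\delta b_a\neq0$, then $B$ and $\dot B$ are algebraically independent over $E$ by Lemma 5. Their coefficients in (10), namely $\partial_ph$ and $\partial_vh$, must vanish along the trajectory. By Lemma 6 this contradicts (T3). Hence $\delta b_a=0$.

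**Step III: temporal offset.** We are left with $\delta X=\xi_t(X)$, where $c,c_0,c_1$ depend only on $X(0)$ and $\delta X(0)$. By Lemma 6(b),
$$\xi_th+\delta t_d\big(\partial_ph\,v+\partial_vh\,(Ra(t)-g)+L_{\omega(t)}h\big)+k=0$$
holds in $K$ for each fixed $(p,v,R)\in U_\theta$.

By (N1) and Lemma 3, the $z_j$ are algebraically independent over $F_0$. If $\delta t_d\neq0$, their coefficients give
$$L_{w_1}h=L_{w_2}h=0,\qquad \partial_vh\,Rw_3=0.$$
Taking a Lie bracket gives $L_wh=0$ for every $w$. Applying $L_w$ to the last equation gives $\partial_vh\,R(w\times w_3)=0$, so $\partial_vh=0$.

Whether or not $\delta t_d$ vanishes, the terms containing the input have dropped out. What remains is polynomial in $t$, so
$$\xi_th+\delta t_d\,\partial_ph\,v+k=0\qquad\text{on }\mathbb R\times U_\theta. \tag{11}$$
Under any other input, the output variation is the left side of (11) evaluated along the new trajectory. It therefore vanishes. ∎

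### 3.4 Observability of a tightly-coupled UWB-IMU system

**Theorem 3.** *Consider the system (2), (6), (7) with at least one anchor and an input (1) satisfying (T1) and (T2). The following hold at every state and on every window.*

**(a)** *Suppose the anchors are known. Two distinct states give the same ranges if and only if they differ by a rotation of the trajectory about a vertical line containing all anchors. In particular, one anchor determines $b_a,b_\omega,\ell,t_d$, and two anchors not on a common vertical determine the whole state.*

**(b)** *With known anchors, the Gramian has rank 18 if they all lie on one vertical line, and full rank 19 otherwise.*

**(c)** *Suppose instead that the anchors are unknown and the ranges have direction-dependent biases,*
$$h_i=\|q_i\|+\gamma_i\big(R^Tq_i/\|q_i\|\big),$$
*where the $\gamma_i$ are unknown polynomial functions on the unit sphere, of any degree. Then $b_a,b_\omega,\ell,t_d$ and all $\gamma_i$ are uniquely determined. The trajectory and the anchors are determined up to a common translation and rotation about the vertical.*

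*Proof.* By Lemma 5, the radio does not coincide with an anchor throughout any interval. We may therefore shrink the window so that no $q_i$ vanishes for the states considered. Condition (T3) then holds.

**Step I: parts (c) and (a).** Apply Theorem 1. The two sides of (8) are analytic outside finitely many submanifolds of codimension three in $\mathbb R\times\mathcal M$. The complement of these is connected, so (8) holds on all of it.

The vector $q_i'$ of the second state, evaluated at $\Phi_t(Y)$, equals $Q(q_i-o_i)$, where
$$o_i=R(\ell-\ell')-A_i+Q^T\big(A_i'-c_0-c_1t-\tfrac12(Qg-g)t^2\big).$$
Fix $t$ and $R$, and suppose that $o_i\ne0$. Then the $i$th component of the left side of (8) is analytic near $q_i=0$. On a line through $q_i=0$, however, the right side has slope $-1$ on one side and $+1$ on the other. This is impossible.

So $o_i=0$ for all $t$ and $R$, which means
$$\ell'=\ell,\qquad Qg=g,\qquad c_1=0,\qquad A_i'=QA_i+c_0 .$$
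Identity (8) now gives $\gamma_i'=\gamma_i$. This proves (c).

With known anchors, the map $p\mapsto Qp+c_0$ fixes every $A_i$. It is therefore the identity or a rotation about a vertical line containing them. Conversely, such a rotation preserves the ranges. This proves (a).

**Step II: part (b).** We may use $h_i=\frac12\|q_i\|^2$, which satisfies (T4) and has the same null directions. Theorem 2 gives $\delta b_a=\delta b_\omega=0$. Identity (11) becomes
$$q_i\cdot\big(c\times(A_i+\tfrac12gt^2)+c_0+c_1t+\delta t_d\,v+R\,\delta\ell\big)=0$$
for all $t,q_i,v,R$. This is equivalent to
$$\delta t_d=0,\quad \delta\ell=0,\quad c_1=0,\quad c\times g=0,\quad c_0=-c\times A_i\ \text{ for all } i.$$
The solutions form a line if the anchors share a vertical. Otherwise only zero remains. ∎

None of the three tones can be omitted in general. Take $u^0$ constant and any number of anchors.

- If $w_2=0$ and $b_\omega=\omega^0$, then $Rw_1$ is constant. The change $(p,\ell)\mapsto(p-Rw_1,\ell+w_1)$ preserves all ranges. The case $w_1=0$ is symmetric.
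- If $w_3=0$, $b_a=a^0$ and $\ell=0$, the ranges do not depend on the orientation.

On compact sets of states, uniqueness also survives sampling and an imperfect execution of the maneuver.

**Corollary.** *In Theorem 3(a), suppose that $u^0$ is also continuous and that the anchors are not on one vertical line. Fix a compact set $\mathcal K$ of states and a Riemannian distance on the state space. There are $C,\varepsilon>0$ with the following property. Let $\hat u$ be any continuous input uniformly within $\varepsilon$ of (1), and let anchor $i$ be sampled on an $\varepsilon$-dense finite set $S_i\subset\mathcal T$. Then*
$$\operatorname{dist}(x,x')\le C\max_i\max_{s\in S_i}\big|y_i(s;x,\hat u)-y_i(s;x',\hat u)\big|\qquad\text{for all }x,x'\in\mathcal K.$$

*Proof.* The ranges are bounded on the sets concerned. The squared ranges and their derivatives in $x$ are jointly continuous in $(s,x,\hat u)$.

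If the claim fails, there are inputs $\hat u_n$ converging uniformly to (1), sample sets that are $1/n$-dense, and states $x_n\ne x_n'$ whose sampled squared ranges differ by $o(\operatorname{dist}(x_n,x_n'))$. Pass to convergent subsequences. Distinct limits contradict Theorem 3(a). If the limits agree, the normalized differences in a chart have a subsequence converging to a nonzero null direction of the Gramian. This contradicts Theorem 3(b). ∎

The constants depend on the maneuver, the window and $\mathcal K$, and we do not estimate them. Note also that $u^0$ is fixed before the frequencies are chosen. Feedback that reacts to the tones is covered only as far as the corollary allows.

## Appendix A: Lemmas and their proofs

Lemmas 4–6 assume (T1) and (T2).

**Lemma 1.** *For every piecewise smooth $u^0$, almost every $\nu\in\mathbb R^3$ is nonresonant. If $u^0$ is piecewise polynomial, linear independence of $\nu_1,\nu_2,\nu_3$ over $\mathbb Q$ suffices. If $u^0$ is analytic with period $2\pi/\nu_0$, linear independence of $\nu_0,\dots,\nu_3$ over $\mathbb Q$ suffices.*

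*Proof.* Choose a compact interval $I_0$ with rational endpoints, and monomials $m_1,\dots,m_r$ in $t$, $u^0(t)$, $u^0(t+\tau)$ and their derivatives. There are countably many such choices. Consider the open set of $\tau$ for which both signals are smooth near $I_0$ and the $m_k$ are linearly independent on $I_0$.

On this set, let $\Delta(\tau,\mu)$ be the Gram determinant in $L^2(I_0)$ of the $2r$ functions $m_k$ and $e^{i\mu t}m_k$. It is real and smooth, and analytic in $\mu$. By the Riemann–Lebesgue lemma it has a positive limit as $\mu\to\infty$. Each zero therefore has finite order in $\mu$, and lies in a set
$$\{\partial_\mu^{j-1}\Delta=0,\ \partial_\mu^j\Delta\neq0\},\qquad j\geq1.$$
By the implicit function theorem, each such set is a countable union of graphs of smooth functions $\mu=\psi(\tau)$.

If $\mu\in\Lambda_\tau$, then $\Delta(\tau,\mu)=0$ for one of our choices. Indeed, clear the denominator and select a basis from the monomials that occur. So a single countable family of smooth graphs covers $\{(\tau,\mu):\mu\in\Lambda_\tau\}$.

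A failure of (N1) places $\nu$ on one of countably many planes $n\cdot\nu=\psi(0)$. If (N1) holds and (N2) fails, there are two possibilities:

- For linearly independent $n,n'\in\mathbb Z^2$ and some $\tau$, we have $n\cdot(\nu_1,\nu_2)=\psi(\tau)$ and $n'\cdot(\nu_1,\nu_2)=\tilde\psi(\tau)$.
- For integers $j,n_1,n_2$ with $n_2\ne0$, we have $n_1\nu_1+n_2\nu_2=\psi(j\pi/\nu_1)$, or the same holds with the indices 1 and 2 exchanged.

In both cases $(\nu_1,\nu_2)$ lies on one of countably many smooth curves. The resonant triples thus have measure zero.

For piecewise polynomial $u^0$ we have $\Lambda_\tau=\{0\}$. In the periodic case, a relation $P_1e^{i\mu t}=P_2$ extends analytically to $\mathbb R$. Choose $t_0$ with $P_1(t_0)\neq0$. At $t=t_0+2\pi n/\nu_0$, both $P_1$ and $P_2$ are polynomials in $n$, which forces $e^{2\pi i\mu/\nu_0}=1$. Hence $\Lambda_\tau\subset\nu_0\mathbb Z$. In both cases the stated independence gives (N1) and $N_\tau=\{0\}$. ∎

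**Lemma 2.** *Given finitely many smooth real functions on an interval, there is a subinterval on which the complex polynomials in these functions and their derivatives form an integral domain. Its fraction field has constants $\mathbb C$.*

*Proof.* For each open subinterval, the differential polynomials that vanish on it form a radical differential ideal. By the Ritt–Raudenbush theorem [15], such ideals satisfy the ascending chain condition. Choose a subinterval $I_0$ whose ideal is maximal in this family. An expression that vanishes on a smaller interval then vanishes on all of $I_0$.

If $P_1P_2=0$ and $P_1\neq0$, then $P_2$ vanishes on a smaller interval, so $P_2=0$. If $P_1/P_2$ has zero derivative, then $P_1-cP_2$ vanishes on a smaller interval for some $c\in\mathbb C$, so $P_1/P_2=c$. ∎

**Lemma 3.** *Let $r\in\{2,3\}$, $\mathcal A=F_\tau[z_1^{\pm1},\dots,z_r^{\pm1}]$ and $N=\{n\in\mathbb Z^r:z^n\in F_\tau\}$.*

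**(a)** *Monomials $z^n$ from distinct cosets of $N$ are linearly independent over $F_\tau$. For $d\in\mathbb R^r$ orthogonal to $N$, giving $F_\tau z^n$ the degree $d\cdot n$ therefore defines a grading of $\mathcal A$. Differentiation preserves degrees, and complex conjugation reverses them.*

**(b)** *Suppose $\dot\eta=M\eta+f$, where $M$ and $f$ have entries in $\mathcal A$. If the entries of $\eta$ lie in the fraction field of $\mathcal A$, then they lie in $\mathcal A$.*

*Proof.* Take a sum of $j\geq2$ nonzero terms $fz^n$ from distinct cosets. Divide by the first term and differentiate. The result has exactly $j-1$ nonzero terms from distinct cosets, because a nonzero term $fz^n$ can be constant only if $n\in N$. Repeating this ends with a single nonzero term, which is a unit. So the original sum was nonzero, which proves (a).

The same procedure shows that a nonzero ideal of $\mathcal A$ closed under differentiation contains a unit. In (b), consider the set of $\kappa\in\mathcal A$ for which $\kappa\eta$ has entries in $\mathcal A$. It is a nonzero ideal. It is closed under differentiation, since
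$$\dot\kappa\eta=\tfrac{d}{dt}(\kappa\eta)-M\kappa\eta-\kappa f.$$
Hence it contains $1$. ∎

Below, a subscript $*$ denotes the homogeneous part of highest degree. A nonzero real vector over $\mathcal A$ has highest degree $m\ge0$. If $m=0$, it equals its highest part.

**Lemma 4.** *Let $x,x'$ be states, $\tau=t_d'-t_d$, $\tilde R(t)=R'(t+\tau)$ and $K=F_\tau(z_1,z_2)$.*

**(a)** *Both $R$ and $\tilde R$ are full over $K$.*

**(b)** *If $(t_d,b_\omega)\ne(t_d',b_\omega')$, then $R$ is full over $K(\tilde R)$.*

*Proof.* By (N2), choose $d\perp N_\tau$ with $\max(|d_1|,|d_2|)=1$. If $N_\tau=\{0\}$, take $d=(1,1)$. Since $N\subset N_\tau$, Lemma 3 applies. The highest part of $\omega$ has degree one and equals
$$\Omega=\tfrac12\sum_{j:\,|d_j|=1}w_jz_j^{d_j}.$$
The angular rate $\tilde\omega$ of $\tilde R$ has highest part $\tilde\Omega(t)=\Omega(t+\tau)$.

By (N1), $\nu_1/\nu_2$ is irrational. So $\Omega\cdot\Omega$ is an exponential sum that contains the frequency $2d_j\nu_j$ for each $j$ with $|d_j|=1$. In particular $\Omega\cdot\Omega\neq0$.

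**Step I: a proper Galois group has an invariant.** Suppose the group $G$ of $K(R)$ is a proper subgroup of $SO_3(\mathbb C)$. Its Lie algebra is a proper $G$-stable subspace of $\mathbb C^3$. Hence $G$ is finite or preserves a line. In either case we find a polynomial $\chi$ on $\mathbb C^3$, not invariant under all rotations, such that $\chi\circ R$ has coefficients in $K$.

If $G$ is finite, its polynomial invariants have transcendence degree three, and one of them will do. If $G$ preserves $\mathbb Cn$, then $R^Tn=\kappa\eta$ for a scalar $\kappa$ and some $\eta\in K^3$, by (G1). Since
$$\kappa\bar\kappa=\frac{n\cdot\bar n}{\eta\cdot\bar\eta}\in K,$$
we can take $\chi(e)=(n\cdot e)(\bar n\cdot e)$.

Decomposition into spherical harmonics commutes with rotations. After taking a component, and then its real or imaginary part, we may assume that $\chi$ is a nonzero real harmonic polynomial, homogeneous of degree $l\geq1$.

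**Step II: no such invariant exists.** Put $T=\chi\circ R$. Then
$$\dot T=\rho(\omega)T,\qquad \text{where }(\rho(w)T)(e)=\nabla T(e)\cdot(w\times e).$$
For the bilinear form $\langle T_1,T_2\rangle=\int_{S^2}T_1T_2$, the quantity $\langle T,T\rangle$ is a positive constant. By Lemma 3(b), $T$ has coefficients in $\mathcal A$. Let $m$ be its highest degree. The terms of degree $m+1$ give $\rho(\Omega)T_*=0$.

If $w\cdot w\ne0$, the kernel of $\rho(w)$ on harmonics of degree $l$ is a line on which the form does not vanish. To see this, use a complex rotation to move $w$ onto a coordinate axis. The kernel is then spanned by the real zonal harmonic.

Consequently $\langle T_*,T_*\rangle\neq0$. This is the part of degree $2m$ of a constant, so $m=0$ and $T=T_*$. Since $T$ is real,
$$\rho(\operatorname{Re}\Omega)T=\rho(\operatorname{Im}\Omega)T=0.$$

Two nonparallel real vectors generate $\mathfrak{so}(3)$, so they cannot both annihilate $T$. If both tones occur in $\Omega$, its real and imaginary parts are nonparallel at all but isolated times. This is a contradiction.

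If only tone $j$ occurs, $T$ is a multiple of the zonal harmonic about $w_j$. Having constant norm, it is constant. Then $\rho(\omega)T=0$, so $\omega\times w_j=0$ on the interval. By (T1), this expresses the other gyroscope cosine as an affine function of $\omega^0$. Differentiating gives the corresponding sine, so its frequency lies in $\Lambda_0$. This contradicts (N1).

The same argument applies to $\tilde R$, with the last relation holding on the shifted interval. This proves (a).

**Step III: dependence forces $\tau=0$.** By (a) and (G2), the group of $K(R,\tilde R)$ maps onto both factors of $SO_3(\mathbb C)^2$. Suppose that $R$ is not full over $K(\tilde R)$. Then this group is not the whole product.

The group $SO_3(\mathbb C)$ is simple, and its algebraic automorphisms are inner. By Goursat's lemma, our group is therefore $\{(S,Q^{-1}SQ)\}$ for some $Q\in SO_3(\mathbb C)$. It fixes $C=R^TQ\tilde R$, which satisfies
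$$C^TC=I,\qquad \det C=1,\qquad \dot C=C[\tilde\omega]_\times-[\omega]_\times C. \tag{12}$$
By (G1) and Lemma 3(b), $C$ has entries in $\mathcal A$. Its highest degree $m$ is nonnegative, because $C^TC=I$. The terms of degree $m+1$ give
$$[\Omega]_\times C_*=C_*[\tilde\Omega]_\times .$$

If $m=0$, then $C_*^TC_*=I$, and the two cross-product matrices are similar. If $m>0$, then $C_*^TC_*=0$, so the image of $C_*$ is an isotropic line. This line is stable under $[\Omega]_\times$. Its eigenvalue $\lambda\in K$ is nonzero, because the kernel $K\Omega$ is not isotropic. Since also $C_*[\tilde\Omega]_\times=\lambda C_*$, we obtain
$$\lambda^2=-\Omega\cdot\Omega=-\tilde\Omega\cdot\tilde\Omega. \tag{13}$$

In both cases $\Omega\cdot\Omega$ is invariant under the shift by $\tau$. Thus $\nu_j\tau\in\pi\mathbb Z$ for each $j$ with $|d_j|=1$.

Suppose there is only one such $j$. Then $N_\tau\ne\{0\}$, by our choice of $d$. By (N2), $N_\tau$ lies on the $j$th axis, so $d_j=0$, a contradiction. Hence both indices qualify, and the irrationality of $\nu_1/\nu_2$ gives $\tau=0$.

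**Step IV: dependence forces equal biases.** Now $z_1,z_2$ are algebraically independent over $F_0$, and all four gradings $d=(\pm1,\pm1)$ are available. For each of them, $\Omega\cdot\Omega$ is a quadratic form in $z_1^{d_1},z_2^{d_2}$. It has two distinct linear factors, because $w_1\times w_2\neq0$. So it is not a square in $K$, and (13) excludes $m>0$.

Every monomial $z^n$ in $C$ thus satisfies $\pm n_1\pm n_2\le0$ for all signs. Hence $C$ has entries in $F_0$. The coefficient of $z_j$ in (12) gives $C[w_j]_\times=[w_j]_\times C$, that is, $Cw_j=w_j$ for $j=1,2$. Then $C$ also fixes $w_1\times w_2$, so $C=I$. By (12), $\omega=\tilde\omega$, and so $b_\omega=b_\omega'$. This proves (b). ∎

**Lemma 5.** *Let $K=F_0(z_1,z_2,z_3)$. For every state, no nonzero polynomial function on $\mathcal M$ with coefficients in $K$ vanishes along $X$. If $\beta\in\mathbb R^3\setminus\{0\}$ and $\ddot B=R\beta$, the same holds for $(X,B,\dot B)$ on $\mathcal M\times\mathbb R^6$.*

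*Proof.* Put $\mathcal B=F_0[z_3^{\pm1}]$. By Lemma 4(a) with $x'=x$, and by (G4), $R$ is full over $K$.

**Step I.** We first show that
$$\dot\eta+\omega\times\eta=f,\qquad \eta\in K^3,\quad f\in\mathcal B^3 \tag{14}$$
implies $\eta=0$, and hence $f=0$. By taking real and imaginary parts, we may assume that $\eta$ is real. Suppose it is nonzero.

Use Lemma 3 with $d=(1,0,0)$, and let $m\ge0$ be the highest degree of $\eta$. Since $f$ has degree zero, the terms of degree $m+1$ give $w_1\times\eta_*=0$. Thus $\eta_*\cdot\eta_*\ne0$.

We also have $\frac d{dt}(\eta\cdot\eta)=2\eta\cdot f$. If $m>0$, the terms of degree $2m$ show that $\eta_*\cdot\eta_*$ is a nonzero constant of positive degree, which is impossible. So $m=0$, and $\eta=\eta_*$ is parallel to $w_1$. The grading $d=(0,1,0)$ shows that $\eta$ is also parallel to $w_2$. This contradicts (T1).

**Step II.** Let $f_1,\dots,f_r\in\mathcal B^3$ be linearly independent over $\mathbb C$, and let $\dot J_k=Rf_k$. We claim that the $3r$ components of the $J_k$ are algebraically independent over $K(R)$.

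Otherwise, by (G3), the space
$$Z=\Big\{(e_k)\in(\mathbb C^3)^r:\ \sum_k e_k\cdot Rf_k\text{ has a primitive in }K(R)\Big\}$$
is nonzero. By fullness, $Z$ is stable under the diagonal action of $SO_3(\mathbb C)$. These matrices span all $3\times3$ matrices, so $Z$ is stable under matrices of rank one. Hence there is a nonzero $(\lambda_k)\in\mathbb C^r$ such that $(\lambda_ke)_k\in Z$ for every $e\in\mathbb C^3$.

Put $f=\sum\lambda_kf_k$, which is nonzero. Then $Rf$ has a primitive $J\in K(R)^3$. The automorphism $R\mapsto SR$ sends $J$ to $SJ+c_S$ with $c_S$ constant. By (G2),
$$S\mapsto\begin{pmatrix}S&c_S\\0&1\end{pmatrix}$$
is an algebraic representation of $SO_3(\mathbb C)$. It is completely reducible, so the affine action has a fixed point $J_0\in\mathbb C^3$.

The vector $\eta=R^T(J-J_0)$ is then fixed by the Galois group. It lies in $K^3$ and solves (14) with $f\neq0$. This contradicts Step I and proves the claim.

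**Step III.** The vectors $a,ta,\beta,t\beta$ lie in $\mathcal B^3$. They are linearly independent over $\mathbb C$, as one sees by first taking the coefficient of $z_3$. Their products with $R$ have the primitives
$$v+gt,\qquad tv-p+\tfrac12gt^2,\qquad \dot B,\qquad t\dot B-B.$$
By Step II and fullness, $X$ has transcendence degree 9 over $K$, and $(X,B,\dot B)$ has transcendence degree 15. These are the dimensions of the absolutely irreducible varieties $\mathcal M$ and $\mathcal M\times\mathbb R^6$. The lemma follows. ∎

**Lemma 6.** **(a)** *An algebraic function of $(t,Y)$ that vanishes along a piece of the graph of $X$ vanishes identically. The same holds for the curve $(X,B,\dot B)$ of Lemma 5.*

**(b)** *Let $\kappa_j\in K=F_0(z_1,z_2,z_3)$, and let $H_j$ be algebraic on a connected open set $U\subset\mathcal M$. If $\sum_j\kappa_jH_j(X)=0$, then $\sum_j\kappa_jH_j(Y)=0$ for every fixed $Y\in U$.*

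*Proof.* For (a), suppose that $H\not\equiv0$, and take an equation $\sum_jP_jH^j=0$ with polynomial coefficients, not all zero. Analytic functions on a connected set have no zero divisors. We may therefore divide by a power of $H$ and assume that $P_0\neq0$. Then $P_0$ vanishes along the given piece. Since $t\in K$, this contradicts Lemma 5 on a subinterval of that piece.

For (b), we may assume that the $\kappa_j$ are linearly independent over $\mathbb C$. By Lemma 5, the field generated by $X$ and the $H_j(X)$ is algebraic over $\mathbb C(X)$, and is algebraically independent from $K$ over $\mathbb C$. Algebraically independent extensions of an algebraically closed field are linearly disjoint [16, Ch. VIII, §4]. Hence every $H_j(X)$ is zero, and (a) applies. ∎

**Lemma 7.** *Let $h$ be analytic on a connected open subset of $\mathcal M$. Suppose that for every $c\in\mathbb C^3$ there are $c_0,c_1\in\mathbb C^3$ such that the field (4) satisfies $\xi_th\equiv0$ for all $t$. Then $h$ is constant.*

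*Proof.* The coefficient of $t^2$ gives $\partial_ph\,(c\times g)=0$ for every $c$. Since $g\neq0$, the field $e\cdot\partial_p$ annihilates $h$ for every horizontal $e$. Its bracket with $\xi_0$ is $(c\times e)\cdot\partial_p$, which therefore also annihilates $h$. The vectors $c\times e$ span $\mathbb C^3$, so $\partial_ph=0$.

The coefficient of $t$ now gives $\partial_vh\,(c\times g)=0$, and the same bracket argument gives $\partial_vh=0$. Finally, the constant term says that the derivative of $h$ along $[c]_\times R$ vanishes for every $c$. Thus $dh=0$. ∎
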